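\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\journal{}

\begin{document}

\begin{frontmatter}

\title{On the region determined by Spearman's $\rho$ and Spearman's footrule $\phi$ in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The region determined by Spearman's footrule $\phi$ and Spearman's $\rho$ is now known for bivariate copulas. We ask for its $d$-dimensional counterpart, where $\phi$ is the multivariate footrule of \'Ubeda-Flores and $\rho$ is the average pairwise Spearman correlation (equivalently, Kendall's coefficient of concordance). We determine the exact region in every even dimension $d\geq 6$. More precisely, for every $d\neq4$ we find the sharp upper bound for $\rho$ given $\phi$, together with the unique symmetric copula attaining it. We also prove a lower bound which is sharp for even $d$, and sharp up to $\frac{1}{d(d-1)}$ for odd $d$. The upper boundary touches the Cauchy-Schwarz parabola infinitely often if $d\leq 3$, but only at $(1,1)$ if $d\geq4$. For the average pairwise footrule, the same method gives the sharp upper bound in every dimension.
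\end{abstract}

\begin{keyword}
Copulas \sep Multivariate concordance \sep Order statistics \sep Exact region \sep Optimization
\MSC 62H20 \sep 62H05 \sep 49Q22
\end{keyword}

\end{frontmatter}

\section{Introduction}

A measure of association compresses a copula into a single number, and different measures do so in different ways. How far two of them can disagree is recorded by the set of pairs of values which they attain simultaneously. This set was determined for Kendall's $\tau$ and Spearman's $\rho$ in \cite{SPT}, and has since been studied for many other pairs (see \cite{AR,ARS} and the references therein).

For Spearman's footrule $\phi$ and Spearman's $\rho$, Kokol Bukov\v{s}ek and Stopar \cite{KS} proved that all bivariate copulas $C$ satisfy
\begin{align}\label{Bivariate}
\tfrac{2}{9}\sqrt3\,(1+2\phi(C))^{3/2}-1\;\leq\;\rho(C)\;\leq\;1-\tfrac23(1-\phi(C))^2,
\end{align}
and that the left inequality is sharp. Tschimpke, Schreyer and Trutschnig \cite{TST} gave new proofs based on symmetric shuffles. They identified the right inequality as a case of the Cauchy-Schwarz inequality, with equality for shuffles moving all points by the same distance, and they approached it by interpolating between these shuffles. The sharp upper bound was then found by Ansari and Rockel \cite{AR} by means of optimal transport duality.

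After the symmetrization used in \cite{TST}, the two ranks of an item form an unordered pair, and ineq. \eqref{Bivariate} compares two ways of measuring the spread of this pair. This reading makes sense for any number $d$ of rankings. The mean \emph{range} of the $d$ ranks is, up to normalization, the multivariate footrule $\phi$ of \'Ubeda-Flores \cite{UF} (see also \cite{GNB}). Their mean \emph{variance} is, up to normalization, the average $\rho$ of the pairwise Spearman correlations, or Kendall's coefficient of concordance \cite{KBS}. Writing $\C_d$ for the family of all $d$-dimensional copulas, we therefore ask for the region
$$
\Omega^d_{\phi,\rho}:=\{(\phi(C),\rho(C)):C\in\C_d\}.
$$
We are not aware of earlier work on this question for $d\geq3$, apart from results on the extreme values of the single measures, such as \cite{FM}.

The answer depends on the dimension in a perhaps unexpected way. The Cauchy-Schwarz argument carries over to every $d$, but nontrivial cases of equality exist only for $d\leq3$. The sharp upper bound is governed by the roots of the polynomial $1+(d-2)t+t^2$. For $d=2,3$ these are distinct roots of unity, and the extremal copulas are built from a periodic pattern. For $d\geq5$ they are distinct and real, and the extremal copulas have boundary layers which decay geometrically. In both cases we obtain the upper boundary explicitly. Together with a lower bound that is sharp in even dimensions, this determines $\Omega^d_{\phi,\rho}$ for all even $d\geq6$. For $d=4$ the polynomial has a double root, and we obtain only the first arc of the upper boundary.

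The footrule can also be extended to $\C_d$ by averaging over all pairs. For this version, denoted by $\psi$, we find the sharp upper bound in every dimension. The case $d=2$ is a short new proof of the bound in \cite{AR}. Table \ref{Overview} lists what is proved here and what is left open.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|ccccc|}
\hline
bound for $\rho$ & $d=2$ & $d=3$ & $d=4$ & odd $d\geq5$ & even $d\geq 6$\\
\hline
upper, given $\phi$ & \cite{AR} & Thm.~\ref{ThmPairwise} & one arc & Thm.~\ref{ThmRange} & Thm.~\ref{ThmRange}\\
lower, given $\phi$ & \cite{KS} & approx. & Thm.~\ref{ThmLower} & approx. & Thm.~\ref{ThmLower}\\
upper, given $\psi$ & \cite{AR} & Thm.~\ref{ThmPairwise} & Thm.~\ref{ThmPairwise} & Thm.~\ref{ThmPairwise} & Thm.~\ref{ThmPairwise}\\
lower, given $\psi$ & \cite{KS} & approx. & open & open & open\\
\hline
\end{tabular}
\caption{Sharp bounds. The entry `approx.' means that Theorem \ref{ThmLower} determines the bound up to an error of at most $\frac1{d(d-1)}$.}\label{Overview}
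\end{table}

Section \ref{SecNotation} fixes the notation and passes from copulas to order statistics. Section \ref{SecCS} contains the Cauchy-Schwarz bound and an optimality criterion which sharpens it. The criterion is applied to the periodic case in Section \ref{SecPairwise} and to the case $d\geq5$ in Section \ref{SecRange}. Section \ref{SecLower} treats the lower bound and states the exact region. One asymptotic calculation is deferred to the Appendix.

\section{Notation and preliminaries}\label{SecNotation}

Throughout, $d\geq2$ is an integer, $\lambda$ is the Lebesgue measure on $[0,1]$, $M$ is the comonotonicity copula, and $x_+:=\max\{x,0\}$. We write $U=(U_1,\ldots,U_d)\sim C$ if $U$ has distribution function $C\in\C_d$, and we call $C$ symmetric if $U$ is exchangeable. A bar over a vector denotes the arithmetic mean of its coordinates. For $U\sim C$ set
$$
R(C):=\EX\Big(\max_i U_i-\min_i U_i\Big),\qquad Q(C):=\EX\sum_{i=1}^d(U_i-\bar U)^2 .
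$$
The footrule of \cite{UF} is
\begin{align}
\phi(C)&:=\frac{d+1}{d-1}\int_0^1\Big(C(u,\ldots,u)+\mathbb{P}\big(\min_iU_i>u\big)\Big)du-\frac2{d-1}\nonumber\\
&\phantom{:}=1-\frac{d+1}{d-1}\,R(C).\label{DefPhi}
\end{align}
The pair $(U_i,U_j)$ has Spearman correlation $1-6\EX(U_i-U_j)^2$ and footrule $1-3\EX|U_i-U_j|$. Since $\sum_{i<j}(U_i-U_j)^2=d\sum_i(U_i-\bar U)^2$, averaging over all pairs gives
\begin{align}\label{DefRho}
\rho(C):=1-\frac{12\,Q(C)}{d-1},\qquad \psi(C):=1-\frac{6}{d(d-1)}\EX\sum_{i<j}|U_i-U_j|.
\end{align}
For $d=2$ and $d=3$ we have $\psi=\phi$, because the three distances between three real numbers add up to twice their range. Kendall's coefficient of concordance is
\begin{align}\label{DefW}
w(C):=12\Var(\bar U)=1-\frac{12\,Q(C)}d=\frac{1+(d-1)\rho(C)}{d}.
\end{align}
All these functionals are affine and continuous, so $\Omega^d_{\phi,\rho}$ is convex and compact. Finite rankings $\pi_1,\ldots,\pi_d$ of $N$ items are included via the shuffle $U_i=(\pi_i(I)-V)/N$, where $I$ and $V$ are independent and uniform on $\{1,\ldots,N\}$ and $[0,1]$, respectively.

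We call a random vector $X=(X_1,\ldots,X_d)$ \emph{admissible} if $X_1\leq\dots\leq X_d$ and the average of the laws of $X_1,\ldots,X_d$ is $\lambda$. The order statistics of $U\sim C$ form an admissible vector. Conversely, putting the coordinates of an admissible vector in uniformly random order produces a symmetric copula. Hence symmetric copulas correspond bijectively to laws of admissible vectors. This reduction is standard in the study of order statistics of dependent samples (see \cite{Ry}). Each of the functionals above depends on $C$ only through the law of its order statistics.

The minimum of $\phi$ is known (see \cite{UF,FM}). We include the short argument, which also covers $\psi$.

\begin{Lemma}\label{LemRange}
The functionals $\phi$ and $\psi$ both have range $[-\frac1d,1]$. Both equal $-\frac1d$ for every admissible vector with $X_i\in[\frac{i-1}d,\frac id]$ for all $i$.
\end{Lemma}

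\begin{proof}
The sum of the laws of the $l$ largest coordinates of an admissible vector has mass $l$ and is dominated by $d\cdot\lambda$. Hence
$$
\EX(X_{d-l+1}+\dots+X_d)\leq d\int_{1-l/d}^1u\,du .
$$
Equality holds if $l=d$, and it holds for all $l$ for the vectors in the statement. By summation by parts, these vectors maximize $\EX\sum_ik_iX_i$ whenever $k_1\leq\dots\leq k_d$. This applies to $X_d-X_1$ and to
\begin{align}\label{Gini}
\sum_{i<j}(X_j-X_i)=\sum_{i=1}^d(2i-d-1)X_i .
\end{align}
Inserting $\EX X_i=\frac{2i-1}{2d}$ gives $R=1-\frac1d$ and $\phi=\psi=-\frac1d$. The maximum $1$ is attained by $M$, and mixtures give all values in between.
\end{proof}

\section{The Cauchy-Schwarz bound and how to sharpen it}\label{SecCS}

Let $k\in\R^d$ satisfy $k_1\leq\dots\leq k_d$ and $\sum_ik_i=0$. If $X$ is the vector of order statistics of $U\sim C$, we measure how far it is from being a random translate of $k$ by
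\begin{align}\label{DefDelta}
\Delta_k(X):=\EX\sum_{i=1}^d(X_i-\bar X-k_i)^2=Q(C)-2\EX\sum_{i=1}^dk_iX_i+\sum_{i=1}^dk_i^2 .
\end{align}
For $k=(-a,0,\ldots,0,a)$ with $a\geq0$ this becomes
\begin{align}\label{DeltaRange}
\Delta_k(X)=Q(C)-2aR(C)+2a^2 .
\end{align}

\subsection{The Cauchy-Schwarz bound}

The right inequality in \eqref{Bivariate} extends as follows.

\begin{Proposition}\label{PropCS}
Every $C\in\C_d$ satisfies $Q(C)\geq\frac12R(C)^2$, that is,
\begin{align}\label{CS}
\rho(C)\leq1-\frac{6(d-1)}{(d+1)^2}\,(1-\phi(C))^2 .
\end{align}
If $d\geq4$, then equality holds only for $C=M$.
\end{Proposition}

\begin{proof}
Choose $a=R(C)/2$ in eq. \eqref{DeltaRange} and use $\Delta_k\geq0$. Suppose that equality holds and that $C\neq M$. Then $a>0$ and $X=(\bar X-a,\bar X,\ldots,\bar X,\bar X+a)$ almost surely. Only $X_1$ can lie in $[0,a)$, so it does so with probability $da$. On this event the $d-2$ middle coordinates lie in $[a,2a)$. Admissibility now gives $a\geq(d-2)a$, hence $d\leq3$.
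\end{proof}

For $d\geq4$, the shuffles between which the copulas in \cite{TST,AR} interpolate thus have no analogue.

\subsection{An optimality criterion}

To obtain sharp bounds we have to replace $\Delta_k\geq0$ by the true minimum of $\Delta_k$. The next lemma identifies minimizers. Its proof adapts the classical use of Young's inequality in quadratic optimal transport \cite{KnS}. The mean serves as an auxiliary variable, as it does in the $n$-coupling problem \cite{RU}.

\begin{Lemma}\label{LemCriterion}
Let $\Lambda:\R\to\R$ be continuous and non-decreasing, and let $Z$ be a bounded random variable. Suppose that
\begin{enumerate}
\item[(i)] the vector $X^\ast:=(\Lambda(Z+k_1),\ldots,\Lambda(Z+k_d))$ is admissible;
\item[(ii)] the function $\Gamma(z):=dz-\sum_{i=1}^d\Lambda(z+k_i)$ is non-decreasing on $\R$, and $\Gamma(Z)=0$ almost surely.
\end{enumerate}
Then $\Delta_k(X)\geq\Delta_k(X^\ast)$ for every admissible $X$, with equality if and only if $X$ and $X^\ast$ have the same law.
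\end{Lemma}

\begin{proof}
Let $\Psi$ be a primitive of $\Lambda$ and set $\Psi^\ast(u):=\sup_y(uy-\Psi(y))$. Then $uy\leq\Psi^\ast(u)+\Psi(y)$, with equality exactly if $u=\Lambda(y)$. By (i), the image under $\Lambda$ of some compact interval contains $[0,1]$, so $\Psi^\ast$ is bounded on $[0,1]$. The function
$$
\Phi(z):=\frac d2z^2-\sum_{i=1}^d\Psi(z+k_i)
$$
has derivative $\Gamma$. By (ii) it is convex, and almost surely $Z$ is one of its minimizers.

Let $X$ be admissible. Adding the inequalities $X_i(\bar X+k_i)\leq\Psi^\ast(X_i)+\Psi(\bar X+k_i)$ yields
\begin{align}\label{Young}
\frac d2\bar X^2+\sum_{i=1}^dk_iX_i\leq\sum_{i=1}^d\Psi^\ast(X_i)-\Phi(\bar X)\leq\sum_{i=1}^d\Psi^\ast(X_i)-\min\Phi .
\end{align}
On the other hand,
$$
\sum_{i=1}^d(X_i-\bar X-k_i)^2=\sum_{i=1}^dX_i^2+\sum_{i=1}^dk_i^2-2\Big(\frac d2\bar X^2+\sum_{i=1}^dk_iX_i\Big).
$$
Taking expectations and using admissibility, we get
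$$
\Delta_k(X)\geq\frac d3+\sum_{i=1}^dk_i^2-2d\int_0^1\Psi^\ast(u)\,du+2\min\Phi .
$$
The right-hand side does not depend on $X$. The condition $\Gamma(Z)=0$ says that the mean of $X^\ast$ is $Z$. So for $X^\ast$ both inequalities in \eqref{Young} are equalities, and $X^\ast$ is a minimizer.

If $X$ is any minimizer, then $X_i=\Lambda(\bar X+k_i)$ almost surely for all $i$. It remains to show that the law of $\bar X$ is determined. Let $I$ be uniform on $\{1,\ldots,d\}$ and independent of $X$, and put $Y:=\bar X+k_I$. Then $\Lambda(Y)=X_I$ has law $\lambda$, and
$$
\{\Lambda(Y)<\Lambda(y)\}\subseteq\{Y\leq y\}\subseteq\{\Lambda(Y)\leq\Lambda(y)\}\qquad(y\in\R).
$$
Since $\lambda$ has no atoms, this determines the law of $Y$. The characteristic function of $k_I$ has only isolated zeros, so the law of $\bar X$ is determined as well.
\end{proof}

The coordinates of $X^\ast$ are comonotone. For $d=2$, the symmetric copulas with comonotone order statistics are the diagonal copulas used in \cite{KS,TST}. The copulas constructed below are their higher-dimensional relatives.

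\section{The sharp upper bound for the pairwise footrule}\label{SecPairwise}

In this section we maximize $\rho$ given $\psi$. This also settles the problem for $\phi$ when $d\leq3$. Write $b\in(0,1]$ in the form
\begin{align}\label{Defb}
b=\frac{1-p}{n}+\frac p{n+1},\qquad n\in\N,\quad p\in[0,1].
\end{align}
Let $\sigma$ be the fractional part of $d\cdot p$, and define
\begin{align}\label{Defg}
g_d(b):=\frac{d+1}{d}\,b^2-\frac d{d-1}\cdot\frac{p^2(1-p)^2-d^{-4}\sigma^2(1-\sigma)^2}{n^2(n+1)^2}.
\end{align}
The function $x^2(1-x)^2$ vanishes together with its derivative at $0$ and $1$. Hence $g_d$ is well defined and continuously differentiable on $(0,1]$, with
\begin{align*}
\frac{g_d'(b)}2=\frac{d+1}d\,b+\frac d{d-1}\cdot\frac{p(1-p)(1-2p)-d^{-3}\sigma(1-\sigma)(1-2\sigma)}{n(n+1)} .
\end{align*}

\begin{Theorem}\label{ThmPairwise}
Let $d\geq2$ and $b\in(0,1]$. Every $C\in\C_d$ satisfies
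\begin{align}\label{IneqPairwise}
1-\rho(C)\geq2b\,(1-\psi(C))-g_d(b).
\end{align}
Exactly one symmetric copula $P_b$ attains equality, and
\begin{align}\label{ParamPairwise}
\psi(P_b)=1-\tfrac12g_d'(b),\qquad\rho(P_b)=1-b\,g_d'(b)+g_d(b).
\end{align}
Every $x\in[-\frac1d,1)$ equals $\psi(P_b)$ for some $b$. This $P_b$ maximizes $\rho$ among all $C\in\C_d$ with $\psi(C)=x$, and it is the only symmetric maximizer.
\end{Theorem}

\begin{proof}
Set $k_i:=b\,\frac{2i-d-1}{2d}$. By eqs. \eqref{DefRho}, \eqref{Gini} and \eqref{DefDelta},
\begin{align}\label{DeltaPairwise}
\Delta_k(X)=\frac{d-1}{12}\Big(1-\rho(C)-2b\,(1-\psi(C))+\frac{d+1}d\,b^2\Big).
\end{align}

\emph{Step 1: Construction.} Let $G:\R\to\R$ be the continuous function with $G(0)=0$ which has slope $\frac1{n+1}$ on $(j,j+p)$ and slope $\frac1n$ on $(j+p,j+1)$ for every $j\in\Z$. Then $G(y+1)=G(y)+b$ and $G(n+p)=1$. Let $V$ and $V'$ be independent and uniform on $[0,\frac1d)$ and $[0,1)$, respectively. For $i=0,\ldots,d-1$ put
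$$
T_i:=V+\frac id+\begin{cases}\lfloor(n+1)V'\rfloor,&\text{if }V+\frac id<p,\\ \lfloor nV'\rfloor,&\text{otherwise.}\end{cases}
$$
The difference $\lfloor(n+1)V'\rfloor-\lfloor nV'\rfloor$ is $0$ or $1$. In the second case an initial segment of the progression $(V+\frac id)_i$ is moved to its end. In both cases the numbers $T_i$ form a set $\{T,T+\frac1d,\ldots,T+\frac{d-1}d\}$.

Let $I$ be uniform on $\{0,\ldots,d-1\}$ and independent of $(V,V')$. The fractional part $V+\frac Id$ of $T_I$ is uniform on $[0,1)$, and $T_I$ has density $G'$ on $[0,n+p]$. Thus $G(T_I)$ has law $\lambda$, and
$$
X_i^\ast:=G\Big(T+\frac{i-1}d\Big),\qquad i=1,\ldots,d,
$$
defines an admissible vector. Let $P_b$ be the corresponding symmetric copula.

\emph{Step 2: Optimality.} The function $h(y):=G(y)-by$ has period $1$, and $\tilde h(y):=\frac1d\sum_{i=0}^{d-1}h(y+\frac id)$ has period $\frac1d$. The function
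$$
z(y):=\frac1d\sum_{i=0}^{d-1}G\Big(y+\frac id\Big)=by+\tilde h(y)+b\,\frac{d-1}{2d}
$$
is an increasing homeomorphism of $\R$. Hence so is $\tilde G(y):=by+\tilde h(y)$. Moreover $z(y)+k_i=\tilde G(y+\frac{i-1}d)$. For $\Lambda:=G\circ\tilde G^{-1}$ we therefore have
$$
\Lambda(z(y)+k_i)=G\Big(y+\frac{i-1}d\Big)\qquad(y\in\R).
$$
Summing over $i$ shows that $\Gamma\equiv0$. So Lemma \ref{LemCriterion} applies with $Z:=z(T)$, and $X^\ast$ is, in law, the only minimizer of $\Delta_k$.

\emph{Step 3: The minimal value.} We have $X_i^\ast-Z-k_i=(h-\tilde h)(T+\frac{i-1}d)$. The function $\tilde h$ is the orthogonal projection of $h$ onto the $\frac1d$-periodic functions in $L_2(\lambda)$. Since the fractional part of $T_I$ is uniform, it follows that
$$
\Delta_k(X^\ast)=d\int_0^1(h(y)-\tilde h(y))^2\,dy=d\,\big(\Var_\lambda(h)-\Var_\lambda(\tilde h)\big).
$$
Almost everywhere on $[0,1)$ and on $[0,\frac1d)$, respectively,
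$$
h'=-\frac{\mathbf 1_{[0,p)}-p}{n(n+1)},\qquad \tilde h'=-\frac{\mathbf 1_{[0,\sigma/d)}-\sigma}{d\,n(n+1)} .
$$
In each period, both functions thus consist of one falling and one rising linear piece. Under $\lambda$ they are uniformly distributed on intervals of lengths $\frac{p(1-p)}{n(n+1)}$ and $\frac{\sigma(1-\sigma)}{d^2n(n+1)}$. Consequently
$$
\Delta_k(X^\ast)=\frac d{12}\cdot\frac{p^2(1-p)^2-d^{-4}\sigma^2(1-\sigma)^2}{n^2(n+1)^2}.
$$
Together with eq. \eqref{DeltaPairwise}, this proves ineq. \eqref{IneqPairwise} and the assertion on equality.

\emph{Step 4: The boundary.} By what we have shown, the function $\beta\mapsto g_d(\beta)-2\beta(1-\psi(P_b))$ attains its minimum over $(0,1]$ at $\beta=b$. For $b<1$ this gives the first identity in \eqref{ParamPairwise}. For $b=1$ we have $X_i^\ast=V+\frac{i-1}d$, and the identity follows from Lemma \ref{LemRange}. The second identity is then the equality case of \eqref{IneqPairwise}.

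Finally, $\frac12g_d'$ is continuous, equals $\frac{d+1}d$ at $b=1$, and tends to $0$ as $b\to0$. So $\psi(P_b)$ takes every value in $[-\frac1d,1)$. The last assertion follows by applying \eqref{IneqPairwise} to copulas with $\psi(C)=\psi(P_b)$.
\end{proof}

\begin{Corollary}\label{CorPairwise}
Every $C\in\C_d$ satisfies $\rho(C)\leq1-\frac d{d+1}(1-\psi(C))^2$. Equality can occur if and only if $\psi(C)=1$ or $\psi(C)=1-\frac{d+1}{dn}$ for some $n\in\N$.
\end{Corollary}

\begin{proof}
The case $\psi(C)=1$ is trivial. Otherwise choose $b=\frac d{d+1}(1-\psi(C))\in(0,1]$ in eq. \eqref{DeltaPairwise}. The inequality becomes $\Delta_k\geq0$. By Step 3 the minimum of $\Delta_k$ vanishes exactly if $h=\tilde h$, which means $p\in\{0,1\}$, i.e., $\frac1b\in\N$. In this case $\psi(P_b)=1-\frac{d+1}db$ by \eqref{ParamPairwise}.
\end{proof}

\begin{Example}
For $d=2$, $n=1$ and $p\in[0,\frac12]$, eq. \eqref{ParamPairwise} reads $\phi=-\frac12+\frac32p^2$ and $\rho=-\frac12+3p^2-p^3$. This is the arc $\rho=2\phi+\frac12-\frac{\sqrt3}9(1+2\phi)^{3/2}$ which appears in \cite{KS,TST,AR}.

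For $d=3$, $n=1$ and $p\in[0,\frac13]$ we get $\phi=-\frac13+\frac32p^2$ and $\rho=-\frac13+3p^2-p^3$. The upper boundary of $\Omega^3_{\phi,\rho}$ meets the parabola \eqref{CS} exactly at $(1,1)$ and at the points $(1-\frac4{3n},1-\frac4{3n^2})$, $n\in\N$.
\end{Example}

\section{The sharp upper bound for $\phi$ in dimension $d\geq5$}\label{SecRange}

We now minimize \eqref{DeltaRange}. Unless stated otherwise, $d\geq5$ and $c:=d-2$. For functions on $\Z$ or on $\R$ define
$$
(Kf)(y):=f(y-1)+c\,f(y)+f(y+1).
$$
If $Y$ has density $f$, then the average of the laws of the $d$ variables $Y-1,Y,\ldots,Y,Y+1$ has density $\frac1dKf$. By the proof of Proposition \ref{PropCS}, this density is never uniform. We first make it as close to uniform as possible on a lattice, in the least squares sense. Then we interlace two consecutive lattice solutions.

\subsection{A least squares problem}

Fix $n\in\N$ and consider the real sequences $x=(x_j)_{j\in\Z}$ which vanish outside $\{1,\ldots,n\}$. The operator $K$ is symmetric and injective on finitely supported sequences. So the function $2d\sum_jx_j-\sum_j(Kx)_j^2$ has a unique maximizer $x^{(n)}$. With $v^{(n)}:=Kx^{(n)}$, this maximizer is characterized by
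\begin{align}\label{Normal}
(Kv^{(n)})_j=d\qquad(j=1,\ldots,n).
\end{align}
Its entries are rational, and by uniqueness it is invariant under $j\mapsto n+1-j$. The maximal value is
$$
L_n:=d\sum_jx_j^{(n)}=\sum_jv^{(n)}_j .
$$
Clearly $0<L_n\leq L_{n+1}$. In fact $L_n<L_{n+1}$, since otherwise $x^{(n)}$ and its shift would be two different maximizers for $n+1$.

The solution is explicit. Let $t:=\frac12(\sqrt{c^2-4}-c)$, so that $1+ct+t^2=0$ and $-\frac25<t<0$. The sequence $v^{(n)}$ vanishes outside $\{0,\ldots,n+1\}$. By \eqref{Normal} and symmetry,
\begin{align}\label{Formulav}
v^{(n)}_j=1-A_n\,(t^j+t^{n+1-j})\qquad(j=0,\ldots,n+1)
\end{align}
for some constant $A_n$. As $K$ annihilates the sequence $(t^j)_j$, we have $\sum_jv_j^{(n)}t^j=0$. Writing $N:=n+2$, this gives
\begin{align}\label{FormulaA}
A_n=\frac{(1+t)(1-t^{N})}{1-t^{2N}+Nt^{N-1}(1-t^2)},\qquad L_n=N-2A_n\frac{1-t^N}{1-t}.
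\end{align}
In particular $A_n\to1+t$ and $L_n\to\infty$. The sequence $x^{(n)}$ is recovered from $x_{j+1}=v_j-cx_j-x_{j-1}$ and $x_{-1}=x_0=0$.

No sign constraint was imposed on $x^{(n)}$. The next lemma shows that none is needed, and this is where the assumption $d\geq5$ is essential.

\begin{Lemma}\label{LemPositive}
Let $d\geq5$ and $n\in\N$. Then $x_j^{(n)}\geq0$ and $(Kv^{(n)})_j\leq d$ for all $j\in\Z$.
\end{Lemma}

\begin{proof}
We drop the superscripts. For $n=3$, solving \eqref{Normal} gives
\begin{align}\label{Three}
x_1=x_3=\frac{d\,(c^2-2c+2)}{c^4-3c^2+6},\qquad x_2=\frac{d\,(d-3)(d-5)}{c^4-3c^2+6},
\end{align}
and these numbers are non-negative. Now let $n\neq3$ and put $r:=-t\in(0,\frac25)$. We claim that
\begin{align}\label{Claim}
v_0=v_{n+1}\geq0\qquad\text{and}\qquad v_j\geq1-r^2\quad(j=1,\ldots,n).
\end{align}

(i) Let $n$ be odd. Since $N(1-r^2)\geq2>r+r^{N+1}$, the denominator of $A_n$ is at least $1+r^N$. Hence $0<A_n\leq1-r$, and $v_0\geq1-(1-r)(1+r^2)\geq0$. For $1\leq j\leq n$, the two exponents in \eqref{Formulav} are positive and have the same parity. If they are odd, then $v_j>1$. If they are even, then $n\geq5$, so one of them is at least $4$. In this case $1-v_j\leq(1-r)(r^2+r^4)\leq r^2$.

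(ii) Let $n$ be even. Then $N\geq4$, and the denominator of $A_n$ is at least $1-r^8-4r^3\geq1-r$. Hence $0<A_n\leq1$, and $v_0=1-A_n(1-r^{n+1})\geq0$. For $1\leq j\leq n$, one exponent in \eqref{Formulav} is odd and the other is even and at least $2$. Thus $1-v_j\leq r^2$.

This proves \eqref{Claim}. Since $r^2<\frac16$ and $d\geq5$, we obtain $v_j\geq\frac56\geq\frac d{2c}$ for $j=1,\ldots,n$. Regard $x$ and $v':=(v_1,\ldots,v_n)$ as vectors in $\R^n$. Let $S$ be the $n\times n$ matrix with $S_{ij}=1$ if $|i-j|=1$ and $S_{ij}=0$ otherwise. Then $v'=(c+S)x$. By \eqref{Claim} and \eqref{Normal},
$$
\big((c-S)v'\big)_j\geq cv_j-v_{j-1}-v_{j+1}=2cv_j-d\geq0\qquad(j=1,\ldots,n).
$$
As $\|S\|\leq2<c$, the matrix $(c^2-S^2)^{-1}=\sum_{l\geq0}c^{-2l-2}S^{2l}$ has non-negative entries. Therefore $x=(c^2-S^2)^{-1}(c-S)v'\geq0$.

For the second assertion let $n$ be arbitrary. By \eqref{Normal} and symmetry it suffices to consider $j\leq0$. From $x\geq0$ we get $v\geq0$ and $v_0=x_1\leq cx_1+x_2=v_1$. Hence
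$$
(Kv)_{-1}=v_0\leq(Kv)_0=cv_0+v_1\leq v_0+cv_1\leq(Kv)_1=d,
$$
while $(Kv)_j=0$ for $j\leq-2$.
\end{proof}

\subsection{Interlacing two consecutive solutions}

Set $a_n:=1/L_n$. This sequence decreases strictly from $a_1=\frac{(d-2)^2+2}{d^2}$ to $0$. Define the rational numbers
\begin{align*}
\mu_n&:=\frac d2\,a_n^2\sum_{j=1}^nx_j^{(n)}\big(v^{(n)}_{j-1}+2v_j^{(n)}+v_{j+1}^{(n)}\big),\\
\tilde\mu_n&:=d\,a_na_{n+1}\sum_{j=1}^nx_j^{(n)}\big(v_j^{(n+1)}+v_{j+1}^{(n+1)}\big).
\end{align*}
For $a=(1-p)a_n+pa_{n+1}$ with $n\in\N$ and $p\in[0,1]$, put
\begin{align}
m(a)&:=(1-p)^2\mu_n+2p(1-p)\tilde\mu_n+p^2\mu_{n+1},\label{Defm}\\
q(a)&:=2a\,m(a)-2\int_0^am(u)\,du .\label{Defq}
\end{align}
The function $m$ is continuous on $(0,a_1]$, and it is positive by Lemma \ref{LemPositive}. The next proof shows that it is bounded, so $q$ is well defined.

\begin{Theorem}\label{ThmRange}
Let $d\geq5$ and $a\in(0,a_1]$. Every $C\in\C_d$ satisfies
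\begin{align}\label{IneqRange}
Q(C)-2aR(C)\geq q(a)-2a\,m(a).
\end{align}
Exactly one symmetric copula $E_a$ attains equality, and
\begin{align}\label{ParamRange}
\phi(E_a)=1-\frac{d+1}{d-1}\,m(a),\qquad\rho(E_a)=1-\frac{12}{d-1}\,q(a).
\end{align}
Every $x\in[-\frac1d,1)$ equals $\phi(E_a)$ for some $a$. This $E_a$ maximizes $\rho$ among all $C\in\C_d$ with $\phi(C)=x$, and it is the only symmetric maximizer.
\end{Theorem}

\begin{proof}
Write $a=(1-p)a_n+pa_{n+1}$ and set $s:=pa_{n+1}/a\in[0,1]$. Then
\begin{align}\label{sp}
sa=pa_{n+1},\qquad(1-s)a=(1-p)a_n,\qquad(1-s)L_n+sL_{n+1}=\frac1a .
\end{align}

\emph{Step 1: Construction.} Partition $\R$ into the intervals $I_j^+:=[j,j+s)$ and $I_j^-:=[j+s,j+1)$, $j\in\Z$. Define $\xi:\R\to[0,\infty)$ by
$$
\xi:=x_j^{(n+1)}\ \text{on }I_j^+,\qquad\xi:=x_j^{(n)}\ \text{on }I_j^- .
$$
This function vanishes outside $J:=[1,n+1+s)$. The function $\nu:=K\xi$ equals $v_j^{(n+1)}$ on $I_j^+$ and $v_j^{(n)}$ on $I_j^-$. By \eqref{Normal} and Lemma \ref{LemPositive},
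\begin{align}\label{Obstacle}
\nu\geq0,\qquad K\nu\leq d\ \text{ on }\R,\qquad K\nu=d\ \text{ on }J .
\end{align}
By \eqref{sp}, both $a\nu$ and $ad\,\xi$ are probability densities. Let $Y$ have density $ad\,\xi$, let $F(y):=\int_{-\infty}^y\nu(u)\,du$, and put
$$
X^\ast:=\big(aF(Y-1),\,aF(Y),\ldots,aF(Y),\,aF(Y+1)\big).
$$
The average of the laws of $Y-1,Y,\ldots,Y,Y+1$ has the continuous distribution function $aF$. Hence $X^\ast$ is admissible. Let $E_a$ be the corresponding symmetric copula.

\emph{Step 2: Optimality.} By \eqref{Obstacle}, the function $y\mapsto y-\frac1d(KF)(y)$ is non-decreasing on $\R$ and equal to a constant $\gamma$ on $J$. Take
$$
k:=(-a,0,\ldots,0,a),\qquad\Lambda(z):=aF\Big(\frac za+\gamma\Big),\qquad Z:=a(Y-\gamma).
$$
Then $X_i^\ast=\Lambda(Z+k_i)$. For $z=a(y-\gamma)$ we have
$$
\Gamma(z)=ad\,\Big(y-\frac1d(KF)(y)-\gamma\Big),
$$
which is non-decreasing and vanishes for $y\in J$. By Lemma \ref{LemCriterion} and eq. \eqref{DeltaRange}, the copula $E_a$ minimizes $Q-2aR$ over $\C_d$, and it is the only symmetric minimizer.

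\emph{Step 3: The mean range.} We have
\begin{align}\label{RangeIntegral}
R(E_a)=a^2d\int_\R\xi(y)\int_{y-1}^{y+1}\nu(u)\,du\,dy .
\end{align}
For $y\in I_j^-$, the window $[y-1,y+1]$ consists of $I_j^+$, $I_j^-$ and $I_{j+1}^+$, together with parts of $I_{j-1}^-$ and $I_{j+1}^-$. On average over $y\in I^-_j$, each of these two parts is half of its interval. Likewise, for $y\in I_j^+$ the window consists of $I_{j-1}^-$, $I_j^+$ and $I_j^-$, together with, on average, half of $I_{j-1}^+$ and half of $I_{j+1}^+$.

By \eqref{sp}, pairs of intervals of equal sign therefore contribute $(1-p)^2\mu_n+p^2\mu_{n+1}$ to \eqref{RangeIntegral}. Pairs of opposite sign contribute
$$
a^2d\,s(1-s)\Big(\sum_jx_j^{(n)}\big(v_j^{(n+1)}+v_{j+1}^{(n+1)}\big)+\sum_jv_j^{(n)}\big(x_j^{(n+1)}+x_{j+1}^{(n+1)}\big)\Big).
$$
The two sums are equal, because $K$ is symmetric and commutes with shifts. So this expression is $2p(1-p)\tilde\mu_n$, and $R(E_a)=m(a)$.

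\emph{Step 4: The boundary.} The function $H(a):=\max_{C\in\C_d}(2aR(C)-Q(C))$ is finite and convex on $\R$, and $H(0)=0$. By Steps 2 and 3, $2m(a)$ is a subgradient of $H$ at each $a\in(0,a_1]$. Hence $m$ is non-decreasing and $H(a)=2\int_0^am(u)\,du$. It follows that $Q(E_a)=2a\,m(a)-H(a)=q(a)$. This proves \eqref{IneqRange} and \eqref{ParamRange}.

For $n=1$ we have $(v_0,v_1,v_2)=(1,c,1)x_1$ and $L_1=d\cdot x_1$, so $m(a_1)=\mu_1=1-\frac1d$. Moreover $\nu\leq d$ by \eqref{Obstacle}, so $m(a)\leq2ad$ by \eqref{RangeIntegral}. By continuity, $m$ takes every value in $(0,1-\frac1d]$. Thus $\phi(E_a)$ takes every value in $[-\frac1d,1)$. The last assertion follows by applying \eqref{IneqRange} to copulas with $R(C)=m(a)$.
\end{proof}

The integral in \eqref{Defq} need not be evaluated. For $a=a_1$ the mean $Z$ of $X^\ast$ is uniform on an interval of length $a_1$, so eq. \eqref{DefW} gives $q(a_1)=\frac d{12}(1-a_1^2)$. From there one can proceed arc by arc, using $q'(a)=2a\,m'(a)$. On each arc, $\phi$ and $\rho$ are polynomials in $p$ with rational coefficients, of degrees at most two and three, respectively.

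\begin{Example}
For $d=6$, the non-zero entries of the first solutions are
\begin{align*}
x^{(1)}&=\tfrac13,&v^{(1)}&=\tfrac13(1,4,1),&a_1&=\tfrac12,\\
x^{(2)}&=\tfrac1{13}(3,3),&v^{(2)}&=\tfrac1{13}(3,15,15,3),&a_2&=\tfrac{13}{36},\\
x^{(3)}&=\tfrac1{107}(30,9,30),&v^{(3)}&=\tfrac1{107}(30,129,96,129,30),&a_3&=\tfrac{107}{414}.
\end{align*}
This gives $\mu_1=\tilde\mu_1=\frac56$, $\mu_2=\frac23$ and $q(a_1)=\frac38$. The first arc of the upper boundary of $\Omega^6_{\phi,\rho}$ is therefore
$$
\phi=-\frac16+\frac7{30}p^2,\qquad\rho=\frac1{10}+\frac25p^2-\frac2{27}p^3,\qquad p\in[0,1].
$$
At $\phi=-\frac16$ the maximal value of $\rho$ is $\frac1{10}$, whereas ineq. \eqref{CS} only gives $\frac16$.
\end{Example}

Near $(1,1)$ the distance to the Cauchy-Schwarz parabola has a simple leading term. The calculation is given in the Appendix.

\begin{Corollary}\label{CorAsymptotic}
Fix $d\geq5$, and let $u_d(x)$ be the maximum of $\rho$ over all $C\in\C_d$ with $\phi(C)=x$. Then, as $x\to1$,
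$$
u_d(x)=1-\frac{6(d-1)}{(d+1)^2}(1-x)^2-\Big(\frac{(d-1)^2}{(d+1)^3}\sqrt{1-\frac4d}+o(1)\Big)(1-x)^3 .
$$
In particular, for $d\geq5$ the constant in ineq. \eqref{CS} cannot be improved.
\end{Corollary}

\begin{Remark}\label{RemFour}
The least squares problem also makes sense for $d=4$, where $x^{(1)}=\frac23$ and $x^{(2)}=(\frac25,\frac25)$. The second assertion of Lemma \ref{LemPositive} and Steps 1 to 3 above use only the non-negativity of $x^{(n)}$ and $x^{(n+1)}$. So the copulas $E_a$ with $a\in[a_2,a_1]=[\frac5{16},\frac38]$ are optimal for $d=4$ as well. They cover $-\frac14\leq\phi\leq-\frac1{24}$. The construction stops there, because eq. \eqref{Three} gives $x^{(3)}=(\frac45,-\frac25,\frac45)$.
\end{Remark}

\section{The lower bound and the exact region}\label{SecLower}

In terms of the mean range and Kendall's coefficient, the left inequality in \eqref{Bivariate} reads $w\geq(1-2R)^{3/2}$. In this form it holds in every dimension. Define
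$$
l_d(x):=\frac d{d-1}\left(\frac{2(d-1)x-d+3}{d+1}\right)_+^{3/2}-\frac1{d-1}.
$$

\begin{Theorem}\label{ThmLower}
Let $d\geq2$. Every $C\in\C_d$ satisfies
$$
w(C)\geq(1-2R(C))_+^{3/2},\qquad\text{that is,}\qquad\rho(C)\geq l_d(\phi(C)).
$$
For every $x\in[-\frac1d,1]$ there is a copula $C\in\C_d$ with $\phi(C)=x$ such that $\rho(C)=l_d(x)$ if $d$ is even, and $\rho(C)\leq l_d(x)+\frac1{d(d-1)}$ if $d$ is odd.
\end{Theorem}

\begin{proof}
Let $y\in\R^d$ have range $D$, and let $\theta\geq0$. We first show that
\begin{align}\label{Pointwise}
\frac1d\sum_{i=1}^d\min\{y_i^2,\theta|y_i|\}\leq\bar y^2+\frac{\theta D}2 .
\end{align}
Put $\kappa:=(\frac1d\sum_iy_i^2)^{1/2}$. By the Cauchy-Schwarz inequality, the left-hand side is at most $\min\{\kappa^2,\theta\kappa\}$. All $y_i$ lie within $D/2$ of one point, so their variance is at most $D^2/4$. Thus $\kappa^2\leq\bar y^2+D^2/4$. If $D\leq2\theta$, this already gives \eqref{Pointwise}. If $D>2\theta$, then
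$$
\theta\kappa\leq\theta\Big(\frac D2+\frac{\bar y^2}D\Big)\leq\frac{\theta D}2+\bar y^2 ,
$$
and \eqref{Pointwise} follows again.

Now apply \eqref{Pointwise} to $y_i=U_i-\frac12$ with $\theta\in[0,\frac12]$, and take expectations. This yields
$$
\frac\theta4-\frac{\theta^3}3\leq\frac{w(C)}{12}+\frac{\theta R(C)}2 .
$$
The choice $\theta=\frac12(1-2R(C))_+^{1/2}$ gives the asserted bound for $w$. Eqs. \eqref{DefPhi} and \eqref{DefW} translate it into the bound for $\rho$.

For sharpness we repeat the coordinates of the extremal pair from \cite{KS}. Let $V$ be uniform on $[-\frac12,\frac12]$ and let $\theta\in[0,\frac12]$. Set $V':=V$ if $|V|\leq\theta$, and $V':=-V$ otherwise. Let $B_\theta$ be the copula of the vector with $\lceil d/2\rceil$ coordinates equal to $\frac12+V$ and $\lfloor d/2\rfloor$ coordinates equal to $\frac12+V'$. Then $1-2R(B_\theta)=4\theta^2$, and
$$
w(B_\theta)=\begin{cases}8\theta^3,&\text{if $d$ is even,}\\ 8\theta^3+(1-8\theta^3)/d^2,&\text{if $d$ is odd.}\end{cases}
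$$
This covers all values $R\in[0,\frac12]$.

The admissible vector $X_i:=\frac1d\big(i-\frac12+(-1)^iV\big)$ has $R=1-\frac1d$. It has $w=0$ for even $d$, and $w=d^{-4}$ for odd $d$. Mixing its symmetric copula with $B_0$ covers all values $R\in[\frac12,1-\frac1d]$, with $w=0$ for even $d$ and $w\leq d^{-2}$ for odd $d$. By \eqref{DefW}, an excess of $d^{-2}$ in $w$ is an excess of $\frac1{d(d-1)}$ in $\rho$.
\end{proof}

Since $\Omega^d_{\phi,\rho}$ is convex, Lemma \ref{LemRange} and Theorems \ref{ThmRange} and \ref{ThmLower} combine to give the exact region.

\begin{Theorem}\label{ThmRegion}
For every even $d\geq6$,
$$
\Omega^d_{\phi,\rho}=\Big\{(x,y):-\tfrac1d\leq x\leq1,\ l_d(x)\leq y\leq u_d(x)\Big\}.
$$
Here $u_d(1)=1$ and, with $m$ and $q$ as in eqs. \eqref{Defm} and \eqref{Defq},
$$
u_d\Big(1-\frac{d+1}{d-1}\,m(a)\Big)=1-\frac{12}{d-1}\,q(a),\qquad a\in(0,a_1].
$$
\end{Theorem}

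Two parts of the boundary of $\Omega^d_{\phi,\rho}$ are not determined here: the exact lower boundary for odd $d$, and the upper boundary for $d=4$ and $-\frac1{24}<\phi<1$. For the latter, Remark \ref{RemFour} suggests that the support of the mean rank is no longer an interval. We expect that a version of the least squares problem with sign constraints will be needed.

\section*{Appendix: Proof of Corollary \ref{CorAsymptotic}}

We use the notation of the proof of Theorem \ref{ThmRange}. Put $\eta:=\frac{1+t}{1-t}$. From $1+t^2=-ct$ we obtain
$$
\eta^2=1-\frac4d,\qquad1+t+t^2=-(d-3)\,t,\qquad1-t^2=-\eta\,d\,t .
$$
Let $\Delta(a):=q(a)-2a\,m(a)+2a^2$ be the minimum of \eqref{DeltaRange}. We first show that
\begin{align}\label{DeltaAsymptotic}
\Delta(a)=\big(\tfrac23\eta+o(1)\big)a^3\qquad(a\to0).
\end{align}

The function $\nu$ vanishes outside $[0,\ell]$, where $\ell:=n+2+s$. On this interval set $e(y):=F(y)-y+\gamma$. Then $X_i^\ast-Z-k_i=a\,e(Y+k_i/a)$, so
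$$
\Delta(a)=a^3d\int_0^\ell e(y)^2\nu(y)\,dy .
$$
We have $e'=\nu-1$ almost everywhere and $Ke=0$ on $J$. These two properties determine the Lipschitz function $e$.

For $j\geq0$, let $\alpha$ be equal to $A_{n+1}t^j$ on $I_j^+$ and to $A_nt^j$ on $I_j^-$. Put $f(y):=\int_y^\infty\alpha(u)\,du$ for $y\geq0$, so that $f(y+1)=tf(y)$. Up to endpoints, the reflection $y\mapsto\ell-y$ maps $I_j^+$ to $I^+_{n+2-j}$ and $I_j^-$ to $I^-_{n+1-j}$. By \eqref{Formulav}, the function $f(y)-f(\ell-y)$ therefore has both properties above. Hence it equals $e(y)$. Using $\nu=1+e'$ and $e(\ell)=-e(0)$, we get
$$
\int_0^\ell e(y)^2\nu(y)\,dy=\int_0^\ell\big(f(y)-f(\ell-y)\big)^2dy-\frac23\big(f(0)-f(\ell)\big)^3 .
$$

Let $f_\infty$ be the piecewise linear interpolation of the values $f_\infty(j)=\eta t^j$, $j\geq0$. As $a\to0$ we have $n\to\infty$ and $A_n\to1+t$. Therefore $|f(y)-f_\infty(y)|\leq o(1)|t|^y$, uniformly in $y$ and $s$. The mixed term in the last integral is $O(\ell|t|^\ell)$. So the right-hand side converges to
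\begin{align*}
2\int_0^\infty f_\infty(y)^2\,dy-\frac23\eta^3&=\frac23\eta^2\,\frac{1+t+t^2}{1-t^2}-\frac23\eta^3\\
&=\frac23\eta\Big(\frac{d-3}d-\frac{d-4}d\Big)=\frac{2\eta}{3d}.
\end{align*}
This proves \eqref{DeltaAsymptotic}.

By Proposition \ref{PropCS},
$$
0\leq q(a)-\tfrac12m(a)^2=\Delta(a)-\tfrac12(m(a)-2a)^2 ,
$$
so $m(a)=2a+O(a^{3/2})$. For small $a$ we may also apply ineq. \eqref{IneqRange} with the parameter $m(a)/2$ to the copula $E_a$. Altogether,
$$
\Delta\big(m(a)/2\big)\leq q(a)-\tfrac12m(a)^2\leq\Delta(a).
$$
By \eqref{DeltaAsymptotic}, both bounds equal $(\frac\eta{12}+o(1))\,m(a)^3$. Since $m$ is positive and non-decreasing, $m(a)\to0$ forces $a\to0$. Substituting $m(a)=\frac{d-1}{d+1}(1-x)$ into \eqref{ParamRange} completes the proof. \qed

\end{document}
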